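\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newcommand{\Uh}{\widehat U}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Second-Moment Proof of the Quadratic Particle Budget\\ for Multiuser Exact Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver must recover the exact sum of $K$ independent fair bits from indistinguishable particles, which travel independently and may never arrive. Under a comparison condition on the delay distribution, Zhang and Akan proved that this task needs order $K^2$ particles at a fixed deadline, even if every arrival time is observed. They also obtained a duration-dependent bound and a strong converse. We give a simpler proof of their full theorem, for both maximum and expected particle cost. It uses two elementary identities and the Bessel and Cauchy--Schwarz inequalities, with no information measures, mixture decomposition, or ordering of releases. The same argument gives their lower bound for interval counts, which previously had a separate proof. At a fixed deadline, it also applies to every bounded delay density and determines the order of the best success probability.
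\end{abstract}

\section{Introduction}

Devices that signal by releasing particles can report how many of them have made a positive observation. The receiver cannot tell the particles apart, and some of them are lost. The contribution of one device is therefore masked by the fluctuations of all the others, and exact counting becomes expensive in a large network.

Zhang and Akan~\cite{za} quantified this cost. Their main result~\cite[Thm.~2 and Cor.~1]{za} concerns a receiver that sees all arrival times and a delay distribution under which nearby releases have comparable arrival laws. It shows that the budget at a fixed deadline is quadratic in network size, and that the error probability tends to one for any subquadratic budget. We ask how directly this can be proved.

The proof in~\cite{za} is the only one we know. It ranks the particles within release windows and uses the mixture decomposition of~\cite{fmt} to reduce each particle insertion to a comparison of binomial laws. The resulting Hellinger bounds are converted into conditional mutual information, a standard tool in converses for function computation~\cite{xr}. A subset of poorly observed transmitters is then selected, and the chain rule, Pinsker's inequality, and an iterated limit finish the proof. Interval counts are treated by a different binomial argument.

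The stability of unlabeled samples has also been studied for permutation mixtures. Han and Niles-Weed~\cite[Thm.~1.6]{hnw} bound the effect of changing one component when the component laws have finite $\chi^2$ diameter. That assumption fails here, because a particle cannot arrive before its release.

We keep from~\cite{za} the plan of removing one transmitter and restoring its particles one at a time. Our estimate for each step rests on a different observation: an extra arrival together with the loss of particle $r$ looks exactly like the arrival of particle $r$. The projection inequality associated with H\'ajek~\cite{hajek} turns this into a bound. A sign identity then replaces the entire information-theoretic part of the proof. It is a symmetric form of the standard fact that the largest atom of an integer random variable is at most the total variation distance to its unit shift. The results, all for independent fair bits, are as follows.
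\begin{enumerate}
\item \textbf{One bound for both receivers.}
Suppose that each particle is lost with probability at least $q>0$, and that one measure of mass $L$ dominates all single-particle arrival laws. With $B$ particles released on average, counting succeeds with probability at most $K^{-1/2}+4\sqrt{LB/q}/K$.

\item \textbf{The theorem for all arrival times.}
The comparison condition supplies such a measure, and the main result of~\cite{za} follows by substitution. At a fixed deadline, a bounded delay density is also enough.

\item \textbf{Interval counts and tradeoffs.}
The lower bounds in the other two theorems of~\cite{za} follow from the same tools. For the upper bounds we use the schemes of~\cite{za} and claim no simplification.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:bound} and Subsection~\ref{sec:main} contain the complete proof of the main result. Subsection~\ref{sec:extension} and Section~\ref{sec:tradeoffs} give further consequences.

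\section{Releases, Costs, and Observations}
\label{sec:model}

\subsection{Release rules and costs}

We use the model of~\cite{za}. The bits $W_1,\ldots,W_K$ are independent and fair. Using only $W_i$ and private randomness, transmitter $i$ selects a finite number $n_i$ of particles and their release times in $[0,T]$. The expected cost is $B=\E\sum_i n_i$. A scheme has budget $\Ntot$ if $n_i\le N_i$ always holds, for constants with $\sum_iN_i\le\Ntot$. In that case $B\le\Ntot$, so every lower bound on $B$ also bounds $\Ntot$.

The receiver outputs an integer estimate $\Uh$ of $U=\sum_iW_i$, and $\Pe=\Pr\{\Uh\ne U\}$. For a given type of receiver, $N_\epsilon^\star$ and $B_\epsilon^\star$ denote the infima of the two costs subject to $\Pe\le\epsilon$.

\subsection{Arrival records and envelopes}

Propagation delays are independent of one another, of the bits, and of the releases. A delay is at most $t$ with probability $F(t)$, where $F(t)=0$ for $t\le0$, $F(t)>0$ for $t>0$, and $p_\infty=\lim_{t\to\infty}F(t)<1$. We call a particle \emph{lost} if it has not arrived by $T$. Each particle is lost with probability at least
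\[
q=1-F(T)\ge1-p_\infty .
\]

The receiver registers each arrival at a point of a space $\mathsf X$. For all arrival times, $\mathsf X=(0,T]$. For counts in $M$ predetermined intervals partitioning $(0,T]$, $\mathsf X=\{1,\ldots,M\}$. The \emph{record} of a particle is the point mass $\delta_x$ if it is registered at $x$, and $0$ if it is lost. The observation $Y$ is the sum of all records. We write $Y_i$ for the part due to transmitter $i$, and put $Y_{-i}=Y-Y_i$ and $U_{-i}=U-W_i$. The pairs $(W_i,Y_i)$ are independent.

Let $\mu_\tau(A)$ be the probability that a particle released at $\tau$ is registered in $A\subseteq\mathsf X$. An \emph{envelope} is a finite measure $\Lambda$ on $\mathsf X$ such that
\[
\mu_\tau\le\Lambda\qquad\text{for all }\tau\in[0,T].
\]
Its mass is $L=\Lambda(\mathsf X)$. The least such mass is the analogue of the Shtarkov sum in universal coding~\cite{shtarkov}. Relative to an envelope, the arrival law of each particle has a density $f$ with
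\begin{equation}
0\le f\le1,\qquad \int f\le1-q .
\label{eq:density}
\end{equation}
All integrals below are taken with respect to $\Lambda$.

\section{A particle-budget limit for both observations}
\label{sec:bound}

Fix an envelope of mass $L$. We first bound the effect of removing a transmitter when the release times are fixed. We then show that this effect controls the probability of exact counting.

\subsection{Exchanging an arrival and a loss}

\begin{lemma}[Effect of one extra arrival]
\label{lem:exchange}
Let $V=\sum_rZ_r$ be a finite sum of independent particle records with densities $f_r$. For a measurable function $g$ with values in $[0,1]$, put $D(x)=\E g(V+\delta_x)-\E g(V)$. Then every $f$ satisfying~\eqref{eq:density} obeys
\[
\sum_r\int f f_r D^2\le\frac1{2q}.
\]
\end{lemma}

\begin{IEEEproof}
Let $G$ be a $[0,1]$-valued function of the $Z_r$. The variables $\E[G\mid Z_r]-\E G$ are the projections of $G-\E G$ onto the spaces of centered functions of $Z_r$. These spaces are mutually orthogonal by independence, so Bessel's inequality gives
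\begin{equation}
\sum_r\E\bigl[(\E[G\mid Z_r]-\E G)^2\bigr]\le\Var G\le\tfrac14 .
\label{eq:bessel}
\end{equation}
Because the particles are unlabeled,
\[
\E[g(V+\delta_x)\mid Z_r=0]=\E g(V-Z_r+\delta_x)=\E[g(V)\mid Z_r=\delta_x].
\]
Hence $D=a_r+b_r$ for every $r$, where
\begin{align*}
a_r(x)&=\E g(V+\delta_x)-\E[g(V+\delta_x)\mid Z_r=0],\\
b_r(x)&=\E[g(V)\mid Z_r=\delta_x]-\E g(V).
\end{align*}
Apply~\eqref{eq:bessel} to $G=g(V+\delta_x)$, keeping only the outcomes $Z_r=0$, and to $G=g(V)$, keeping only the outcomes $Z_r\ne0$. This gives
\[
q\sum_ra_r(x)^2\le\tfrac14\quad\text{for every }x,
\qquad
\sum_r\int f_rb_r^2\le\tfrac14 .
\]
Since $ff_rD^2\le2fa_r^2+2f_rb_r^2$, the required sum is at most $(1-q)/(2q)+1/2=1/(2q)$.
\end{IEEEproof}

\subsection{Removing a transmitter}

We charge each transmitter for its share of the arrival intensity. A related sum of shares appears in the interval-count argument of~\cite[Eq.~(9)]{za}.

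\begin{lemma}[Total effect of removals]
\label{lem:removal}
Fix all releases, with $n=\sum_in_i$ particles in total. For any measurable functions $g_1,\ldots,g_K$ with values in $[0,1]$,
\[
\sum_{i=1}^K\bigl|\E g_i(Y)-\E g_i(Y_{-i})\bigr|\le2\sqrt{Ln/q}.
\]
\end{lemma}

\begin{IEEEproof}
Denote the $i$th term by $d_i$, and let $A_i$ be the set of particles of transmitter $i$. Put
\[
S_i=\sum_{j\in A_i}f_j\le n_i,\qquad S=\sum_iS_i,\qquad \ell_i=\int\frac{S_i}{S},
\]
where all integrals are restricted to $\{S>0\}$. Then $\sum_i\ell_i\le L$.

Add the particles of $A_i$ to $Y_{-i}$ one at a time, in any order. Let $V_j$ be the sum just before particle $j$ is added. That step changes the mean of $g_i$ by $\int f_jD_j$, where $D_j(x)=\E g_i(V_j+\delta_x)-\E g_i(V_j)$. Inserting $1=\sum_rf_r/S$, with $r$ ranging over all particles, gives
\[
d_i\le\sum_{j\in A_i}\sum_r\int\frac{f_jf_r}{S}\,|D_j| .
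\]
As $|D_j|\le1$, the terms with $r\in A_i$ total at most $\int S_i^2/S\le n_i\ell_i$. Every particle $r\notin A_i$ is a summand of every $V_j$. By Cauchy--Schwarz and Lemma~\ref{lem:exchange}, the remaining terms therefore total at most
\[
\Biggl(\sum_{j\in A_i}\sum_{r\notin A_i}\int f_jf_rD_j^2\Biggr)^{1/2}
\Biggl(\int\frac{S_i(S-S_i)}{S^2}\Biggr)^{1/2}
\le\sqrt{\frac{n_i\ell_i}{2q}} .
\]
Thus $d_i\le2\sqrt{n_i\ell_i/q}$ when $n_i\ell_i\le1$. The same bound holds when $n_i\ell_i>1$, because $d_i\le1$. Finally, $\sum_i\sqrt{n_i\ell_i}\le\sqrt{nL}$ by Cauchy--Schwarz.
\end{IEEEproof}

\subsection{From removals to exact counting}

\begin{theorem}[Success probability under an envelope]
\label{thm:envelope}
In the model of Section~\ref{sec:model}, suppose that the arrival laws have an envelope of mass $L$. Then all release rules and decoders satisfy
\begin{equation}
1-\Pe\le\frac1{\sqrt K}+\frac4K\sqrt{\frac{LB}{q}} .
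\label{eq:master}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By conditioning on the decoder's randomness, we may assume that $\Uh=\Uh(Y)$ is deterministic. Put $\xi_i=2W_i-1$ and $\phi_i(y)=\sgn(\Uh(y)-U_{-i}-\tfrac12)$. Then $\phi_i(Y)=\sgn(\Uh-U+\xi_i/2)$ equals $\xi_i$ if $\Uh=U$, and equals $\sgn(\Uh-U)$ otherwise. With $\sgn0=0$, this says that
\begin{equation}
\ind\{\Uh=U\}=\xi_i\phi_i(Y)-\xi_i\sgn(\Uh-U).
\label{eq:sign}
\end{equation}
Moreover, $\E[\xi_i\phi_i(Y_{-i})]=0$, since $\xi_i$ is centered and independent of $(U_{-i},Y_{-i})$. Summing~\eqref{eq:sign} over $i$ therefore gives
\[
K(1-\Pe)\le\sum_i\E\bigl[\xi_i\phi_i(Y)-\xi_i\phi_i(Y_{-i})\bigr]+\E\Bigl|\sum_i\xi_i\Bigr| .
\]
The last term is at most $\sqrt K$. For the first, condition on all bits and releases, and apply Lemma~\ref{lem:removal} with $g_i=(1+\xi_i\phi_i)/2$. This bounds it by $4\E\sqrt{Ln/q}\le4\sqrt{LB/q}$.
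\end{IEEEproof}

In particular, if $\Pe\le\epsilon<1$ and $K\ge K_\epsilon=\lceil4/(1-\epsilon)^2\rceil$, the second term of~\eqref{eq:master} must be at least $(1-\epsilon)/2$. Hence
\begin{equation}
LB\ge\frac{(1-p_\infty)(1-\epsilon)^2}{64}\,K^2 .
\label{eq:cost}
\end{equation}

\section{Budget and duration limits with all arrival times}
\label{sec:full}

It remains to find an envelope for the receiver that observes every arrival time.

\subsection{Delays satisfying the comparison condition}
\label{sec:main}

Let $R_{\tau,T}$ be the law of the record of a particle released at $\tau$. The \emph{comparison condition} of~\cite{za} requires constants $\tau_0>0$ and $\alpha_0\in(0,1]$ such that, for every $T>0$,
\begin{equation}
R_{\sigma,T}\ge\alpha_0R_{\tau,T}
\qquad\text{whenever }0\le\sigma\le\tau\le T\text{ and }\tau-\sigma\le\tau_0 .
\label{eq:comparison}
\end{equation}
The following statement is~\cite[Thm.~2 and Cor.~1]{za}, with a larger constant in the lower bound.

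\begin{theorem}[Budget bound, strong converse, and quadratic scaling]
\label{thm:main}
Assume~\eqref{eq:comparison}, let the receiver observe all arrival times, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $T>0$ and $K\ge K_\epsilon$, all release rules and decoders with $\Pe\le\epsilon$ satisfy
\[
B\,F(T)\Bigl(1+\frac T{\tau_0}\Bigr)\ge\frac{\alpha_0(1-p_\infty)(1-\epsilon)^2}{64}\,K^2 .
\]
\item[(b)] For any sequence of schemes with deadlines $T_K$, the error probability tends to one if
\[
B=o\!\left(\frac{K^2}{F(T_K)(1+T_K/\tau_0)}\right).
\]
\item[(c)] For fixed $T$, both $N_\epsilon^\star$ and $B_\epsilon^\star$ are $\Theta(K^2)$.
\end{enumerate}
Parts (a) and (b) also hold with $\Ntot$ in place of $B$.
\end{theorem}

\begin{IEEEproof}
Taking $\sigma=\tau_0\lfloor\tau/\tau_0\rfloor$ in~\eqref{eq:comparison} shows that
\[
\Lambda=\frac1{\alpha_0}\sum_{k=0}^{\lfloor T/\tau_0\rfloor}\mu_{k\tau_0}
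\quad\text{is an envelope, with}\quad
L\le\frac{F(T)}{\alpha_0}\Bigl(1+\frac T{\tau_0}\Bigr).
\]
Now~\eqref{eq:cost} gives (a) and the lower bounds in (c). Since $q\ge1-p_\infty$, inequality~\eqref{eq:master} gives (b).

For the upper bounds, use simultaneous on--off keying (OOK) as in~\cite{za}: transmitter $i$ releases $NW_i$ particles at time zero. Given $U$, the number of arrivals divided by $NF(T)$ has mean $U$ and variance at most $K/(NF(T))$. By Chebyshev's inequality, rounding this ratio gives $\Pe\le4K/(NF(T))$. The choice $N=\lceil4K/(\epsilon F(T))\rceil$ yields
\begin{equation}
B_\epsilon^\star\le N_\epsilon^\star\le KN\le\Bigl(\frac4\epsilon+1\Bigr)\frac{K^2}{F(T)},
\label{eq:ook}
\end{equation}
which completes (c).
\end{IEEEproof}

\subsection{Bounded densities and the order of the success probability}
\label{sec:extension}

An envelope can exist when~\eqref{eq:comparison} fails, as it does for the uniform delay law $F(t)=p_\infty\min\{t,1\}$, $t\ge0$. In addition, the bound~\eqref{eq:master} has the correct order at a fixed deadline.

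\begin{corollary}[Success probability at a fixed deadline]
\label{cor:sharp}
Fix $T>0$, and let the receiver observe all arrival times. Assume either~\eqref{eq:comparison} or that $F$ has a bounded density on $[0,T]$. Under either cost definition, the best success probability at cost at most $b\in[0,K^2]$ is
\[
\Theta\bigl(K^{-1/2}+\sqrt b/K\bigr),
\]
with constants depending only on $F$ and $T$. Moreover, $N_\epsilon^\star$ and $B_\epsilon^\star$ are $\Theta(K^2)$ for each fixed $\epsilon\in(0,1)$.
\end{corollary}

\begin{IEEEproof}
If the density is at most $\bar f$, then $\bar f$ times Lebesgue measure on $(0,T]$ is an envelope. Under either assumption, \eqref{eq:master} thus gives the upper bound on success, while~\eqref{eq:cost} and~\eqref{eq:ook} give the last claim.

The constant guess $\lfloor K/2\rfloor$ succeeds with probability $\Omega(K^{-1/2})$, which settles the case $b\le K$. For $b>K$, use OOK with $N=\lfloor b/K\rfloor$, and put $s=\sqrt{K/(NF(T))}\ge1$. By Chebyshev's inequality, $U$ is within $2s$ of the normalized count with probability at least $3/4$. That range contains at most $5s$ integers, so a uniform guess among them succeeds with probability at least $3/(20s)=\Omega(\sqrt b/K)$.
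\end{IEEEproof}

\section{Interval counts and resource tradeoffs}
\label{sec:tradeoffs}

We finally recover the other two theorems of~\cite{za}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Limits with interval counts}

\begin{corollary}[Cost with $M$ counting intervals]
\label{cor:counts}
Fix $\epsilon\in(0,1)$. For every $F$ allowed in Section~\ref{sec:model}, every $T>0$, every partition into $M$ counting intervals, and every $K\ge K_\epsilon$,
\[
\frac{(1-p_\infty)(1-\epsilon)^2}{64M}\,\frac{K^2}{F(T)}
\le B_\epsilon^\star\le N_\epsilon^\star
\le\Bigl(\frac4\epsilon+1\Bigr)\frac{K^2}{F(T)} .
\]
\end{corollary}

\begin{IEEEproof}
Placing mass $F(T)$ on each point of $\{1,\ldots,M\}$ gives an envelope with $L=MF(T)$, so~\eqref{eq:cost} applies. The decoder behind~\eqref{eq:ook} needs only the total count.
\end{IEEEproof}

For bounded $M$, this is~\cite[Thm.~1]{za} together with its expected-cost version.

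\subsection{The cost of nonarrival}

As observed in~\cite{za}, transmitters whose particles are all lost force a cost of order $K\ln K$. For fair bits, a weighted sum of~\eqref{eq:sign} proves this directly for the expected cost.

\begin{lemma}[Nonarrival bound]
\label{lem:floor}
For either observation in Section~\ref{sec:model}, all release rules with $B<\infty$ and all decoders satisfy
\[
1-\Pe\le2K^{-1/2}q^{-B/K}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\theta_i=q^{2\E n_i}$ and $\theta=\sum_i\theta_i$, so that $\theta\ge Kq^{2B/K}$ by convexity. Since $\E[n_i\mid W_i]\le2\E n_i$, Jensen's inequality gives $\Pr\{Y_i=0\mid W_i\}\ge\E[q^{n_i}\mid W_i]\ge\theta_i$. The weights
\[
\eta_i=\frac{\theta_i\,\ind\{Y_i=0\}}{\Pr\{Y_i=0\mid W_i\}}
\]
therefore lie in $[0,1]$. Each is a function of $(W_i,Y_i)$ with $\E[\eta_i\mid W_i]=\theta_i$, so $\E[\eta_i\xi_i]=0$ and $\E\eta_i^2\le\theta_i$. Also, $\eta_i\xi_i\phi_i(Y)=\eta_i\xi_i\phi_i(Y_{-i})$ has mean zero by independence. Multiplying~\eqref{eq:sign} by $\eta_i$ and summing gives
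\[
\theta(1-\Pe)\le\E\Bigl|\theta-\sum_i\eta_i\Bigr|+\E\Bigl|\sum_i\eta_i\xi_i\Bigr|\le2\sqrt\theta .
\]
Dividing by $\theta$ proves the claim.
\end{IEEEproof}

\subsection{Joint bounds on the three resources}

\begin{theorem}[{Resource tradeoff of~\cite[Thm.~3]{za}}]
Fix $\epsilon\in(0,1)$, $T_{\min}>0$, and a delay law satisfying~\eqref{eq:comparison}. Put $\Delta=T_{\min}/2$. There are $c,C>0$ and $K_0$, depending only on these data, such that the following holds for $K\ge K_0$ and $T\ge T_{\min}$. With $M\ge1$ optimally placed counting intervals,
\[
c\max\left\{\frac{K^2}{MF(T)},\ \frac{K^2}{F(T)(1+T/\tau_0)},\ K\ln K\right\}
\le B_\epsilon^\star\le N_\epsilon^\star
\le CK\left\lceil\frac KG\right\rceil(1+\ln G),
\]
where $G=\max\{1,\min\{K,M-1,\lceil T/\Delta\rceil-1\}\}$. With all arrival times, the same bounds hold without the first term of the maximum and with $G=\min\{K,\lfloor T/\Delta\rfloor\}$.
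\end{theorem}

\begin{IEEEproof}
The first lower bound is Corollary~\ref{cor:counts}. The second is Theorem~\ref{thm:main}(a), since interval counts are a function of the arrival times. For $K\ge16/(1-\epsilon)^4$ and $\Pe\le\epsilon$, Lemma~\ref{lem:floor} gives $(1-p_\infty)^{-B/K}\ge K^{1/4}$, which is the third.

If $G=1$, the upper bound follows from~\eqref{eq:ook}. Otherwise we repeat the groupwise construction of~\cite{za}. By the choice of $G$, the receiver can use the counts $Q_j$ in $((j-1)\Delta,j\Delta]$ for $1\le j\le G$. Form $G$ groups of size at most $\kappa=\lceil K/G\rceil$, with bit sums $U_1,\ldots,U_G$. Transmitter $i$ in group $k$ releases $NW_i$ particles at time $(k-1)\Delta$.

Put $h_m=F((m+1)\Delta)-F(m\Delta)$. Given the bits, $Q_j$ is a sum of independent indicators with mean $N\sum_{k\le j}h_{j-k}U_k\le N\kappa$. If every $Q_j$ differs from its mean by less than $Nh_0/2$, successive subtraction and rounding recover $U_1,\ldots,U_G$. Bernstein's inequality~\cite[Ch.~2]{blm} states that a sum of independent indicators with mean at most $v$ deviates from its mean by at least $t$ with probability at most $2\exp[-t^2/(2v+2t/3)]$. A union bound thus gives $\Pe\le2G\exp[-Nh_0^2/(10\kappa)]$. Since $h_0=F(\Delta)>0$ is fixed, the choice $N=\lceil10\kappa h_0^{-2}\ln(2G/\epsilon)\rceil$ proves the upper bound.
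\end{IEEEproof}

\section{Conclusion}

For independent fair bits and independently delayed particles that may never arrive, one second-moment inequality limits exact counting in terms of the expected cost and the mass of an envelope. It yields the duration-dependent bound and strong converse of Zhang and Akan under their comparison condition, as well as their lower bound for interval counts. At a fixed deadline, it extends the quadratic law to bounded delay densities and has the optimal order. The argument does not determine the leading constants or close the logarithmic gap that~\cite{za} leaves in the intermediate resource regimes.

\begin{thebibliography}{9}
\bibitem{za} S.~Zhang and O.~B. Akan, ``A particle-based multiuser communication with a budget limit,'' arXiv:2611.07171, 2026.
\bibitem{fmt} V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' arXiv:2012.12803, 2020.
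\bibitem{xr} A.~Xu and M.~Raginsky, ``Information-theoretic lower bounds for distributed function computation,'' arXiv:1509.00514, 2015.
\bibitem{hnw} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, version of Sept. 2024.
\bibitem{hajek} J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, no.~2, pp.~325--346, 1968.
\bibitem{shtarkov} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, pp.~175--186, 1987.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.
\end{thebibliography}
\end{document}
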